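# A short proof of the Correa–Hantoute formula for the subdifferential of the conjugate function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correa and Hantoute described the subdifferential of the conjugate of a function on a real Banach space as an intersection of weak\*\* closed convex hulls of subsets of that space. We give a short, self-contained proof of their formula. It covers every function whose conjugate is proper, the remaining case being a matter of convention. The argument rests on one estimate for one minimizing sequence, and it uses only the Hahn–Banach and Alaoglu–Bourbaki theorems.

**Key words.** Conjugate function, relative subdifferential, minimizing sequences, bidual space.

**Mathematics Subject Classification (2020):** 49J52, 49N15, 46N10.

## 1 Introduction

The purpose of this note is to give a direct proof of the main theorem of Correa and Hantoute [3, Theorem 3]. Given a function $f$ on a Banach space $X$, possibly neither convex nor lower semicontinuous, that theorem computes the set $\partial f^*(x^*)\subset X^{**}$ from two kinds of elements of $X$. These are the limits, in a suitable sense, of minimizing nets of $f-x^*$, and the normal vectors to sections of the domain of $f^*$.

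The part of $\partial f^*(x^*)$ contained in $X$ had been determined in [2]; see also [1] for functions on a compact convex set. Formulas for the whole set, with ingredients taken in $X^{**}$, appear in [4]. The proof in [3] approximates a given subgradient by subgradients at nearby points, by means of a result of Rockafellar [9]. It then decomposes these with an extension of the formula of [2] and passes to the limit in each component. Correa, Hantoute and López [7] later approached formulas for $\partial f^*$ through the subdifferential calculus of pointwise suprema.

The present proof needs no previously known formula for a subdifferential. We first fix a direction $u^*$, and then pick an almost maximizer in the definition of $f^*(x^*+u^*/n)$, as in the classical proof of Danskin's theorem [8]. For directions pointing into the relative interior of the section considered, a single inequality shows that the resulting sequence minimizes $f-x^*$ and has a cluster point of the required kind. A separation argument then finishes the proof.

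The theorem and two of its consequences are stated in Section 2. Section 3 compares the argument with the earlier ones and identifies what is borrowed from them. The complete proof is in Section 4.

In what follows, $X$ is a real Banach space, viewed as a subspace of its bidual $X^{**}$, and $\theta$ is the origin of any of the spaces involved. We fix a locally convex topology $\tau$ on $X^*$ compatible with the pair $(X,X^*)$, which means that the $\tau$-continuous linear forms are exactly the elements of $X$. We write $\overline{\mathrm{co}}$ for the norm-closed convex hull, and $\overline{\mathrm{co}}^{w^{**}}$ for the closed convex hull in the weak\*\* topology $\sigma(X^{**},X^*)$. For $D\subset X^*$, $\operatorname{par}D$ is the linear subspace parallel to the affine hull $\operatorname{aff}D$. The set $\tau\text{-ri}\,D$ is the $\tau$-interior of $D$ in $\operatorname{aff}D$ if this hull is $\tau$-closed, and is empty otherwise. For $x^*\in D$ we put

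$$\mathrm N_D(x^*):=\{x^{**}\in X^{**}\mid \langle x^{**},y^*-x^*\rangle\le 0\ \text{ for all } y^*\in D\},$$

and $\mathrm N_D(x^*):=\emptyset$ for $x^*\notin D$.

The conjugate of $f:X\to\overline{\mathbb R}$ is $f^*(x^*):=\sup_{x\in X}\{\langle x,x^*\rangle-f(x)\}$, with domain $\operatorname{dom}f^*:=\{f^*<+\infty\}$. If $f^*$ is finite somewhere, then it never takes the value $-\infty$ and is called proper. When $f^*(x^*)\in\mathbb R$ and $\varepsilon>0$, we set

$$\partial f^*(x^*):=\{x^{**}\in X^{**}\mid \langle x^{**},y^*-x^*\rangle\le f^*(y^*)-f^*(x^*)\ \text{ for all } y^*\in X^*\},$$

$$(\partial_\varepsilon f)^{-1}(x^*):=\{x\in X\mid \langle x,x^*\rangle-f(x)\ge f^*(x^*)-\varepsilon\}.$$

Both sets are empty when $f^*(x^*)\notin\mathbb R$.

We use the following textbook facts, valid in any real Hausdorff locally convex space (see, e.g., [10]).

* *Hahn–Banach.* A continuous linear form on a subspace has a continuous linear extension to the whole space. The closed convex hull of a set is the intersection of the closed half-spaces containing it. In particular, a point lies in the closure of a nonempty convex cone if every continuous linear form that is nonpositive on the cone is nonpositive at that point.
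* *Alaoglu–Bourbaki.* A sequence of linear forms that is uniformly bounded above on a neighborhood of $\theta$ has a subnet converging pointwise to a continuous linear form.

## 2 The formula for the subdifferential of the conjugate

The statement involves the following notion from [2, 3].

**Definition 1** *Let $f:X\to\overline{\mathbb R}$, $L\subset X^*$ and $x\in X$. The relative subdifferential $\partial^r_Lf(x)$ consists of those $x^*\in L$ with $f^*(x^*)\in\mathbb R$ for which some net $(x_\alpha)\subset X$ satisfies*

$$\langle x_\alpha,x^*\rangle-f(x_\alpha)\to f^*(x^*)\quad\text{and}\quad\langle x_\alpha-x,y^*\rangle\to0\ \text{ for all } y^*\in\overline{\operatorname{par}}\,(L\cap\operatorname{dom}f^*).$$

*We write $(\partial_L^rf)^{-1}(x^*):=\{x\in X\mid x^*\in\partial^r_Lf(x)\}$.*

As in [3], $\mathcal F_\tau(x^*)$ is the family of $\tau$-closed convex sets $L\subset X^*$ containing $x^*$ such that $\tau\text{-ri}(L\cap\operatorname{dom}f^*)$ is nonempty and the restriction of $f^*$ to it is finite and $\tau$-continuous. For such an $L$, the subspace $\operatorname{par}(L\cap\operatorname{dom}f^*)$ is $\tau$-closed, hence weak\* closed and norm-closed, so the closure in Definition 1 can be dropped. Since a finite convex function on a segment is continuous on the relative interior of that segment, we have

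$$[x^*,y^*]\in\mathcal F_\tau(x^*)\quad\text{whenever } f^*(x^*),\,f^*(y^*)\in\mathbb R. \tag{1}$$

Here is the result to be proved in Section 4.

**Theorem 1** ([3, Theorem 3]) *For every function $f:X\to\overline{\mathbb R}$ and every $x^*\in X^*$,*

$$\partial f^*(x^*)=\bigcap_{L\in\mathcal F_\tau(x^*)}\overline{\mathrm{co}}^{w^{**}}\left\{(\partial_L^rf)^{-1}(x^*)+X\cap\mathrm N_{L\cap\operatorname{dom}f^*}(x^*)\right\}, \tag{2}$$

*where an intersection over the empty family is understood to be empty.*

**Remark 1** The last convention, which we keep below, is implicit in [3] and matters only when $f^*$ is improper. In that case $f^*$ is nowhere finite, so $\partial f^*(x^*)$ and $\mathcal F_\tau(x^*)$ are both empty. If $f^*$ is proper, any segment joining $x^*$ to a point of $\operatorname{dom}f^*$ belongs to $\mathcal F_\tau(x^*)$.

The Banach space case of [2, Theorem 4] follows from (2), as noted in [3, Remark 4]. That result is an ingredient of the proof in [3], whereas here it is only a consequence.

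**Corollary 2** *For $f$ and $x^*$ as in Theorem 1,*

$$X\cap\partial f^*(x^*)=\bigcap_{L\in\mathcal F_\tau(x^*)}\overline{\mathrm{co}}\left\{(\partial_L^rf)^{-1}(x^*)+X\cap\mathrm N_{L\cap\operatorname{dom}f^*}(x^*)\right\}.$$

**Proof.** For $A\subset X$, the sets $X\cap\overline{\mathrm{co}}^{w^{**}}A$ and $\overline{\mathrm{co}}A$ are intersections of the same half-spaces of $X$. So it suffices to intersect (2) with $X$. ■

The companion formula of [3, Theorem 5] also follows.

**Corollary 3** *For $f$ and $x^*$ as in Theorem 1,*

$$\partial f^*(x^*)=\bigcap_{\substack{\varepsilon>0\\ L\in\mathcal F_\tau(x^*)}}\overline{\mathrm{co}}^{w^{**}}\left\{(\partial_\varepsilon f)^{-1}(x^*)+X\cap\mathrm N_{L\cap\operatorname{dom}f^*}(x^*)\right\}.$$

**Proof.** We may assume that $f^*(x^*)\in\mathbb R$, since otherwise both sides are empty. Given $\varepsilon$ and $L$, write $E+N$ for the sum in braces, and note that $E\neq\emptyset$.

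Suppose that $w^*\in X^*$ is bounded above by $\beta\in\mathbb R$ on $E+N$. Then $w^*\le\beta$ on $E$ and $w^*\le0$ on the cone $N$. This cone contains the annihilator in $X$ of the $\tau$-closed subspace $\operatorname{par}(L\cap\operatorname{dom}f^*)$, so $w^*$ belongs to that subspace. The nets of Definition 1 lie eventually in $E$, and hence $w^*\le\beta$ on $(\partial^r_Lf)^{-1}(x^*)+N$. Thus "$\subset$" follows from (2).

Conversely, let $y^*\in\operatorname{dom}f^*$ and take $L=[x^*,y^*]$, as (1) allows. On $E+N$ we have $\langle\cdot,y^*-x^*\rangle\le f^*(y^*)-f^*(x^*)+\varepsilon$, and this inequality passes to the weak\*\* closed convex hull. Letting $\varepsilon\downarrow0$ gives "$\supset$". ■

## 3 Remarks and comparison with earlier proofs

**Remark 2** The proof of (2) in [3] consists of eleven lemmas (Lemmas 7–17 there) and three imported results: [2, Theorem 4], its extension to $f^*+\mathrm I_C$ stated as [3, Proposition 2], and [9, Proposition 1]. Here $\mathrm I_C$ is the indicator function of a $\tau$-closed convex set $C$. The imported results produce convex combinations attached to varying points near $x^*$. These are shortened by Carathéodory's theorem and bounded term by term, and the limit of each term is identified through a doubly indexed net.

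Lemma 5 below replaces this whole construction, including the imported results. Because the direction is fixed first, one point of $(\partial^r_Lf)^{-1}(x^*)$ is enough, and no subgradient has to be approximated or decomposed.

**Remark 3** Three elementary devices are retained from [3]:

* the use of one-dimensional sets $L$ for the easy inclusion (Lemma 7 there);
* the reduction to feasible directions by separation and by perturbation towards the relative interior (Lemma 9);
* the use of compactness on $\operatorname{par}(L\cap\operatorname{dom}f^*)$, followed by extension (Lemmas 11, 12, 15 and 16).

Taking maximizers at perturbed points and passing to a cluster point is Danskin's method [8], in which compactness of the index set is a hypothesis. Our contribution is to observe that, by estimate (5), this method applies directly to the supremum defining $f^*$, although no compactness is assumed and the supremum need not be attained.

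**Remark 4** In [7], formulas for the subdifferential of the conjugate are presented as simple applications of general theorems on suprema. The work then lies in those theorems. They are obtained by passing to the Stone–Čech compactification of the index set and invoking an earlier formula for compactly indexed families. The proof of such a formula in [6] starts from the results of [5] and again uses the theorems of Carathéodory and Alaoglu–Bourbaki. These results have a wider scope than Theorem 1, but none of them is needed for it.

**Remark 5** The completeness of $X$ plays no role in Section 4, so Theorem 1 holds in every real normed space.

## 4 Proof of Theorem 1

If $f^*(x^*)\notin\mathbb R$, both sides of (2) are empty. Otherwise, replace $f$ by $f-\langle\cdot,x^*\rangle+f^*(x^*)$, whose conjugate is $f^*(x^*+\cdot)-f^*(x^*)$, replace each $L$ by $L-x^*$, and replace $x^*$ by $\theta$. Neither side of (2) changes. We may therefore assume that

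$$x^*=\theta\quad\text{and}\quad f^*(\theta)=0,\quad\text{so that}\quad f\ge0 .$$

For $L\in\mathcal F_\tau(\theta)$, we put $D:=L\cap\operatorname{dom}f^*$, $Y:=\operatorname{aff}D$ and $U:=\tau\text{-ri}\,D$. Thus $D$ is a convex set containing $\theta$, $Y$ is a $\tau$-closed linear subspace, which we endow with $\tau$, and $U$ is the nonempty interior of $D$ in $Y$. The set in braces in (2) is $M+N$, where

$$M:=\{x\in X\mid \text{some net } (x_\alpha)\subset X \text{ with } f(x_\alpha)\to0 \text{ converges to } x \text{ pointwise on } Y\},$$

$$N:=\{x\in X\mid\langle x,y^*\rangle\le0\ \text{ for all } y^*\in D\}.$$

Passing to the limit in $\langle x_\alpha,y^*\rangle-f(x_\alpha)\le f^*(y^*)$ gives

$$\langle x,y^*\rangle\le f^*(y^*)\quad\text{for all } x\in M,\ y^*\in D. \tag{3}$$

**Lemma 4** *The inclusion "$\supset$" holds in* (2).

**Proof.** Let $x^{**}$ belong to the right-hand side, and let $y^*\in\operatorname{dom}f^*$. By (1) we may take $L=[\theta,y^*]$. By (3), the inequality $\langle\cdot,y^*\rangle\le f^*(y^*)$ holds on $M+N$, and hence at $x^{**}\in\overline{\mathrm{co}}^{w^{**}}(M+N)$. As $y^*$ is arbitrary, $x^{**}\in\partial f^*(\theta)$. ■

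For the other inclusion, we fix $x^{**}\in\partial f^*(\theta)$ and $L\in\mathcal F_\tau(\theta)$. The next lemma is the main step.

**Lemma 5** *For every $u^*\in U$ there exists $x\in M$ such that $\langle x^{**},u^*\rangle\le\langle x,u^*\rangle$.*

**Proof.** Put $c:=\langle x^{**},u^*\rangle$. For each integer $n\ge1$, the subgradient inequality gives

$$c\le nf^*(u^*/n)=\sup_{x\in X}\{\langle x,u^*\rangle-nf(x)\}.$$

So there is $x_n\in X$, with $f(x_n)$ finite, such that

$$\langle x_n,u^*\rangle-nf(x_n)\ge c-\tfrac1n. \tag{4}$$

Since the restriction of $f^*$ to $U$ is continuous, there are $m\in\mathbb R$ and a neighborhood $V$ of $\theta$ in $Y$ with $f^*\le m$ on $u^*+V$. Hence $\langle x_n,u^*+v^*\rangle-f(x_n)\le m$ for all $v^*\in V$. Subtracting (4), we obtain

$$\langle x_n,v^*\rangle+(n-1)f(x_n)\le m-c+1\quad\text{for all } v^*\in V,\ n\ge1. \tag{5}$$

Recall that $f\ge0$. Taking $v^*=\theta$ in (5) shows that $f(x_n)\to0$. Dropping the term $(n-1)f(x_n)$ shows that the $x_n$ are uniformly bounded above on $V$. By the Alaoglu–Bourbaki theorem, a subnet of $(x_n)$ converges pointwise on $Y$ to a $\tau$-continuous linear form. By the Hahn–Banach theorem in $(X^*,\tau)$, this form is the restriction of some $x\in X$. Then $x\in M$, and (4) yields $\langle x,u^*\rangle\ge c$. ■

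The following lemma completes the proof of Theorem 1.

**Lemma 6** *The point $x^{**}$ belongs to $\overline{\mathrm{co}}^{w^{**}}(M+N)$.*

**Proof.** Let $w^*\in X^*$ and $\beta\in\mathbb R$ be such that $w^*\le\beta$ on $M+N$. By separation, it suffices to show that $\langle x^{**},w^*\rangle\le\beta$.

The set $M$ is nonempty by Lemma 5, and $N$ is a cone containing $\theta$. Therefore $w^*\le\beta$ on $M$ and $w^*\le0$ on $N$. By separation in $(X^*,\tau)$, the second inequality places $w^*$ in the $\tau$-closure of the convex cone $\mathbb R_+D$, and in particular in $Y$.

Fix $z^*\in U$ and let $t>0$. The set $w^*+t(z^*-U)$ is a neighborhood of $w^*$ in $Y$, so it meets $sD$ for some $s\ge0$. Thus

$$u^*:=\frac{w^*+tz^*}{s+t}\in\frac{sD+tU}{s+t}\subset U,$$

where the inclusion holds because the middle set is open in $Y$ and, by convexity, contained in $D$. Let $x\in M$ be the point given by Lemma 5 for this $u^*$. Multiplying by $s+t$ and using (3), we get

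$$\langle x^{**},w^*\rangle+t\langle x^{**},z^*\rangle\le\langle x,w^*\rangle+t\langle x,z^*\rangle\le\beta+tf^*(z^*).$$

Letting $t\downarrow0$ in the outer terms gives $\langle x^{**},w^*\rangle\le\beta$. ■
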